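# Locating Stationary Points of Stochastic Mathematical Programs with Equilibrium Constraints: Sharp Bounds on the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many samples are needed to come within distance $\varepsilon$ of a stationary point of a one-stage stochastic mathematical program with equilibrium constraints. We assume a smooth strongly convex objective, an affine strongly monotone equilibrium, a compact convex upper level set and bounded noise. Norms and condition numbers are bounded by a fixed, sufficiently large constant. With $m$ complementarity constraints and small $\varepsilon$, the minimax sample size is of order $4^m\varepsilon^{-4}$ for C(Clarke)-stationary points, M(Mordukhovich)-stationary points and local minimizers, but of order $\varepsilon^{-4}$ for weakly stationary points. Optimal solutions of the sample average approximation attain both orders. The lower bounds hold for every estimator, even with one upper level variable and two scenarios. For equilibria over a closed convex semialgebraic set, M-stationary points can be estimated uniformly over these problem classes if and only if the set is a polyhedron.

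**Keywords** SMPEC · Sample average approximation · Minimax lower bound · M-stationary point · C-stationary point · Quadratic growth

**Mathematics Subject Classifications (2020)** 90C15 · 90C33 · 90C31 · 62C20

## 1 Introduction

Our subject is the one-stage stochastic mathematical program with equilibrium constraints (SMPEC)

$$\begin{aligned}\min_{x,y}\ &\mathbb E[f(x,y,\xi)]\\ \text{s.t. }&x\in X,\quad 0\in\mathbb E[F(x,y,\xi)]+\mathcal N_Y(y).\end{aligned}\tag{1}$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are closed convex sets, $\mathcal N_Y$ is the normal cone mapping, and the law of $\xi$ is accessible through an independent sample $\xi^1,\dots,\xi^N$. The choice $Y=\mathbb R^m_+$ gives the complementarity constraints $0\le y\perp\mathbb E[F(x,y,\xi)]\ge0$. Second order and semidefinite cones give their conic analogues. The sample average approximation (SAA) of Eq. 1 is

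$$\begin{aligned}\min_{x,y}\ &\hat f^N(x,y):=\frac1N\sum_{k=1}^Nf(x,y,\xi^k)\\ \text{s.t. }&x\in X,\quad 0\in\frac1N\sum_{k=1}^NF(x,y,\xi^k)+\mathcal N_Y(y).\end{aligned}\tag{2}$$

Xu and Ye [19] proved that cluster points of M- and C-stationary points of Eq. 2 are almost surely stationary for the true problem, under the no nonzero abnormal multiplier constraint qualification (NNAMCQ). Failure probabilities that decay exponentially in $N$ were obtained by Meng and Xu [10] for weakly stationary points, by Liu, Xu and Lin [8] for M-stationary points, and by Liu, Xu and Ye [9] for a penalized scheme. These results concern a fixed problem. They leave open how large the sample must be, and whether another estimator could manage with less.

Quantitative results are available for other targets or other models of information. For strongly monotone equilibria, Cui, Shanbhag and Yousefian [2] give polynomial bounds for approximate stationarity of a smoothed implicit problem. Lower bounds for smooth stochastic bilevel programs [5, 12] count the oracle calls needed to make a gradient small. Kornowski and Shamir [7] show that getting near an approximately stationary point of a Lipschitz function can take a number of local oracle calls exponential in the dimension. Areces, Duchi and Sommers [1] note that a median cannot be located uniformly, and seek small subgradients of convex problems instead. We know of no earlier minimax bound for the distance to the stationary points of Eq. 1.

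We work in a favourable class, specified in Assumption 2.1. The objective is smooth and strongly convex, the equilibrium is affine and strongly monotone, and NNAMCQ holds everywhere. Norms and condition numbers are at most $L$, and the noise levels in $f$ and $F$ are $\sigma_f$ and $\sigma_F$. The estimator knows $X$, $f$ and $F$, and has unlimited computing power. It must come within distance $\varepsilon$ of a point whose stationarity residual is at most $\delta\ge0$. Our answers are expressed through

$$\Lambda_K:=\left(\frac{\max\{\sigma_f,\ \sigma_F/\varepsilon\}}{\delta+\varepsilon/K}\right)^2,\qquad 1\le K\le\infty.\tag{3}$$

The results are as follows. In the lower bounds $L$ is a sufficiently large constant, $\varepsilon$ and $\delta$ are sufficiently small, and $\Lambda_K$ exceeds a constant.

- If $Y$ is a polyhedron with $K$ nonempty faces, optimal solutions of the SAA problem succeed with probability $1-\alpha$ from $O(\Lambda_K\log(1/\alpha))$ samples, whatever $n$ is (Theorem 4.1).
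- For $Y=\mathbb R^m_+$ and $\alpha\le1/8$, the minimax sample size is of order $\Lambda_{2^m}\log(1/\alpha)$ for C- and M-stationarity, and $\Lambda_1\log(1/\alpha)$ for weak stationarity (Theorem 5.1). For exact stationary points, the sign condition in C-stationarity thus costs a factor of order $4^m$. The lower bound needs only $n=1$ and two scenarios.
- For every $\beta\in(1,2)$, a lower bound of order $\beta^{2m}\sigma_f^2/\varepsilon^2$ persists, with $L$ depending on $\beta$, when the equilibrium is simply $y=\max\{x,0\}$ (Theorem 5.3). Uniform linear independence of the constraint gradients therefore does not remove the exponential cost.
- If $Y$ is semialgebraic but not polyhedral, no finite sample size suffices uniformly for $\delta=0$. If $Y$ is also a cone and $0<\delta\le\varepsilon$, the sharp order is given by $\Lambda_\infty$ (Theorem 4.3).

Several ingredients are borrowed. The statistical step is Le Cam's two point method [17]. Exponentially long paths in complementarity and parametric quadratic problems go back to Murty [11]; see also [4]. Our main example uses the sawtooth expansion of $t^2$ employed by Yarotsky [20], and Theorem 5.3 modifies Nesterov's nonsmooth Chebyshev–Rosenbrock function [6]. A long path alone does not give a statistical lower bound. We also need a well-conditioned strongly convex objective that is exponentially flat along the path, and we must exclude every unwanted C-stationary point.

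Section 2 sets up the estimation problem, and Section 3 gives two deterministic results on stationary points. General sets $Y$ are treated in Section 4 and complementarity constraints in Section 5. Two proofs are placed in the Appendix.

## 2 Preliminaries

We write $z=(x,y)$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced operator norm, $\mathcal B$ for the closed unit ball, $d(z,\mathcal S)$ for the distance to a set, and $\Pi_Y$ for the projection onto $Y$. The operations $v^+=\max\{v,0\}$, $v^-=\max\{-v,0\}$ and $|v|$ act componentwise. The matrix $J\in\mathbb R^{m\times m}$ is the shift given by $Je_k=e_{k+1}$ for $k<m$ and $Je_m=0$. One-sided derivatives of a function $\phi$ of one variable are denoted by $\phi'_\pm$.

### 2.1 The Problem Class

Fix a closed convex set $Y\subset\mathbb R^m$ containing $0$, a number $L\ge1$, and numbers $\sigma_f,\sigma_F\ge0$ that are not both zero. Put $\bar f=\mathbb E[f(\cdot,\xi)]$ and $\bar F=\mathbb E[F(\cdot,\xi)]$.

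**Assumption 2.1**

(a) *$X\subset\mathcal B\subset\mathbb R^n$ is nonempty, closed and convex, with $n$ arbitrary.*

(b) *$\bar f-\frac12\|\cdot\|^2$ is convex, $\nabla\bar f$ is $L$-Lipschitz, and $\|\nabla\bar f(0)\|\le L$.*

(c) *$\bar F(x,y)=Ax+My+q$, where $\|A\|,\|M\|,\|q\|\le L$ and $v^TMv\ge\|v\|^2$ for all $v$.*

(d) *There are mean zero random matrices $U(\xi)$ and $V(\xi)$, of Frobenius norm at most $\sigma_f$ and $\sigma_F$ respectively, such that*

$$\nabla f(z,\xi)-\nabla\bar f(z)=U(\xi)\binom z1,\qquad F(z,\xi)-\bar F(z)=V(\xi)\binom z1.$$

By strong monotonicity, the generalized equation in Eq. 1 has a unique solution $y(x)$ for each $x\in\mathbb R^n$, and $y(\cdot)$ is Lipschitz. Testing the variational inequality with $0\in Y$ gives $\|y(x)\|\le\|Ax+q\|\le2L$ on $X$. The feasible set $\mathcal F=\{(x,y(x)):x\in X\}$ is compact.

### 2.2 Stationary Points

For $z\in\mathcal F$ and $\delta\ge0$, consider multipliers $\eta,\zeta,\nu$ satisfying

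$$\big\|\nabla\bar f(z)+(A^T\eta+\nu,\ M^T\eta+\zeta)\big\|\le\delta,\qquad\nu\in\mathcal N_X(x).\tag{4}$$

**Definition 2.2** Let $z\in\mathcal F$.

(i) $z\in\mathcal S^{\rm loc}_\delta$ if $z$ is a local minimizer of $\bar f+\delta\|\cdot-z\|$ on $\mathcal F$.

(ii) $z\in\mathcal S^M_\delta$ if Eq. 4 holds with $\zeta\in D^*\mathcal N_Y(y,-\bar F(z))(\eta)$. This means that $(\zeta,-\eta)$ is a limiting normal to $\operatorname{gph}\mathcal N_Y$ at $(y,-\bar F(z))$.

(iii) For $Y=\mathbb R^m_+$, $z\in\mathcal S^W_\delta$ if Eq. 4 holds with $\zeta_i=0$ whenever $y_i>0$, and $\eta_i=0$ whenever $\bar F_i(z)>0$.

(iv) For $Y=\mathbb R^m_+$, $z\in\mathcal S^C_\delta$ if the multipliers in (iii) can be chosen with $\zeta_i\eta_i\ge0$ at every *biactive* index, that is, whenever $y_i=\bar F_i(z)=0$.

For $\delta=0$ these are the local minimizers and the usual M-, weakly and C-stationary points [16, 19].

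NNAMCQ holds at every feasible point. Indeed, an abnormal multiplier satisfies $M^T\eta+\zeta=0$ with $\zeta$ as in (ii). Coderivatives of maximal monotone mappings are positive semidefinite [14, Theorem 2.1], so $\eta^T\zeta\ge0$, and hence $\eta=0$.

Under NNAMCQ, a local minimizer of a locally Lipschitz objective is M-stationary [19, Theorem 3.3]. We apply this to $\bar f+\delta\|\cdot-z\|$ and use the coderivative formula for the orthant [19, Proposition 2.3] to obtain

$$\emptyset\ne\mathcal S^{\rm loc}_\delta\subset\mathcal S^M_\delta\subset\mathcal S^C_\delta\subset\mathcal S^W_\delta.\tag{5}$$

The last two inclusions refer to $Y=\mathbb R^m_+$.

### 2.3 Estimators

An *estimator* $z^N$ is, for each $(X,f,F)$, a measurable and possibly randomized function of the sample. For $*\in\{{\rm loc},M,C,W\}$ define

$$R^*_N(\varepsilon,\delta):=\inf_{z^N}\ \sup\ P\big(d(z^N,\mathcal S^*_\delta)>\varepsilon\big),$$

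where the supremum runs over all problems satisfying Assumption 2.1.

Given $*$, $\varepsilon$ and $\delta$, we call $(g,h)$ a *separating shift* if there are $X,f_0,F_0$ with the following property. The two problems with data $\bar f=f_0\pm g^Tz$, $\bar F=F_0\pm h$ satisfy Assumption 2.1 (a)–(c), and their sets $\mathcal S^*_\delta$ are more than $2\varepsilon$ apart.

**Lemma 2.3**

(i) *Let $(g,h)$ be a separating shift and $0<p\le1/2$. If $2\|g\|\le p\sigma_f$ and $2\|h\|\le p\sigma_F$, then $R^*_N(\varepsilon,\delta)\ge\frac14e^{-2Np^2}$.*

(ii) *Let $\tau=\delta+\varepsilon/K>0$. Suppose there are separating shifts $(g,0)$ and $(0,h)$ with $\|g\|\le\kappa\tau$ and $\|h\|\le\kappa\varepsilon\tau$. If $\Lambda_K\ge16\kappa^2$, then*

$$R^*_N(\varepsilon,\delta)\ge\tfrac14\exp(-8\kappa^2N/\Lambda_K).$$

*When $\sigma_F=0$, only the first shift is needed.*

*Proof* Part (i). Let $\xi\in\{-1,1\}$, $f=f_0+\xi g^Tz/p$ and $F=F_0+\xi h/p$. The laws with $\mathbb E[\xi]=\pm p$ produce the two problems. Both satisfy Assumption 2.1 (d), since $|\xi\mp p|\le2$.

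Let $P_\pm$ be the laws of the sample. No point is within $\varepsilon$ of both target sets. By the Cauchy–Schwarz inequality, the two failure probabilities therefore add up to at least

$$\sum\min\{P_+,P_-\}\ge\tfrac12\Big(\sum\sqrt{P_+P_-}\Big)^2=\tfrac12(1-p^2)^N\ge\tfrac12e^{-2Np^2}.$$

Part (ii). Apply (i) with $p=2\kappa/\sqrt{\Lambda_K}$. Use $(g,0)$ if $\sigma_f\ge\sigma_F/\varepsilon$, and $(0,h)$ otherwise. □

## 3 Optimality Conditions

Assumption 2.1 (a)–(c) is in force throughout this section.

### 3.1 Descent Away from the Stationary Set

The next result says that the objective can be decreased substantially from any point that is far from the stationary set. Part (i) is the standard argument behind Ekeland's principle [3]. Part (ii) is the source of the factor $K$ in Eq. 3.

**Proposition 3.1** *Let $z^0\in\mathcal F$ and $r>0$. In each of the following cases there is $w\in\mathcal F$ with $\|w-z^0\|=r$ and $\bar f(z^0)-\bar f(w)\ge\lambda r$.*

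(i) *$d(z^0,\mathcal S^{\rm loc}_\delta)\ge r$ and $\lambda=\delta$.*

(ii) *$Y$ is a polyhedron with $K$ nonempty faces (including $Y$ itself), $d(z^0,\mathcal S^{\rm loc}_0)\ge r$ and $\lambda=r/(2K)$.*

(iii) *$Y=\mathbb R^m_+$, $d(z^0,\mathcal S^W_0)\ge r$ and $\lambda=r/2$.*

*Proof* Part (i). Let $w$ minimize $\bar f+\delta\|\cdot-z^0\|$ on $\mathcal F\cap(z^0+r\mathcal B)$. If $\|w-z^0\|<r$, the triangle inequality gives $w\in\mathcal S^{\rm loc}_\delta$, which is excluded. Hence $\|w-z^0\|=r$, and comparison with $z^0$ proves the claim.

Part (ii). Suppose that $b$ minimizes $\bar f$ on a convex set containing $a$. Then $\bar f$ is nonincreasing along the segment from $a$ to $b$, so strong convexity gives

$$\bar f(a)-\bar f(w)\ge\tfrac12\|a-w\|^2\quad\text{for all }w\in[a,b].\tag{6}$$

For a nonempty face $G$ of $Y$, let $N^G$ be the common normal cone to $Y$ at the relative interior points of $G$. Then $\operatorname{gph}\mathcal N_Y=\bigcup_GG\times N^G$. Thus $\mathcal F$ is the union of $K$ compact convex *branches*

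$$\{(x,y):x\in X,\ y\in G,\ -\bar F(x,y)\in N^G\}.$$

A point that minimizes $\bar f$ on every branch containing it is a local minimizer.

If $z^j$ is not a local minimizer, choose a branch containing $z^j$ on which it is not optimal, and let $z^{j+1}$ be the minimizer on that branch. The values decrease, so no branch is chosen twice. After at most $K$ steps the polygon $z^0z^1\cdots$, which lies in $\mathcal F$, reaches a local minimizer.

Cut the polygon at its first point $w$ with $\|w-z^0\|=r$. The retained segments have lengths $l_j$ with $\sum l_j\ge r$. By Eq. 6,

$$\bar f(z^0)-\bar f(w)\ge\tfrac12\sum_jl_j^2\ge\frac{r^2}{2K}.$$

Part (iii). Choose $x^k\to x^0$ in the relative interior of $X$. Some branch contains infinitely many of the points $(x^k,y(x^k))$, and hence contains $z^0$. This branch is the intersection of $X\times\mathbb R^m$ with a polyhedron

$$\{z:\ y_i=0\le\bar F_i(z)\ \ (i\in I),\quad y_i\ge0=\bar F_i(z)\ \ (i\notin I)\}$$

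that meets the relative interior of $X\times\mathbb R^m$. Its normal cone is therefore the sum of the two normal cones [15, Theorem 23.8].

It follows that the minimizer $b$ on this branch has Lagrange multipliers, so $b\in\mathcal S^W_0$. Hence $\|b-z^0\|\ge r$, and Eq. 6 applies on $[z^0,b]$. □

### 3.2 Problems with One Upper Level Variable

Let $n=1$ and $X=[-a,a]$ with $a>0$. Write $\phi(x)=\bar f(x,y(x))$ and $w(x)=\bar F(x,y(x))$.

**Lemma 3.2** *Suppose that $y'_\pm$ exist and have norm at most $1$ on $X$, and that one of the following holds.*

(i) *$*=M$, and $\Pi_Y$ is continuously differentiable near $y(x)-w(x)$ for every $x\in X$.*

(ii) *$*=W$, $Y=\mathbb R^m_+$, and no feasible point has a biactive index.*

(iii) *$*=C$, $Y=\mathbb R^m_+$, and each feasible point has at most one biactive index. Near a point with biactive index $i$, one has $y_i=\ell^+$ and $w_i=\mu\ell^-$, where $\mu>0$ and $\ell$ is a nonconstant affine function of $x$.*

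*If $\phi'_\pm>2\delta$ on $X$, then $\mathcal S^*_\delta=\{(-a,y(-a))\}$. If $\phi'_\pm<-2\delta$ on $X$, then $\mathcal S^*_\delta=\{(a,y(a))\}$.*

*Proof* We prove the first assertion; the second is symmetric. Suppose that $z\in\mathcal S^*_\delta$ has $x>-a$, so that $\nu\ge0$. Multiplying the vector in Eq. 4 by $(1,y'_\pm)$ gives

$$|\phi'_\pm+\nu+T_\pm|\le2\delta,\qquad T_\pm:=\zeta^Ty'_\pm+\eta^Tw'_\pm.$$

Hence both $T_+$ and $T_-$ are negative.

In case (i), $\operatorname{gph}\mathcal N_Y=\{(\Pi_Y(u),u-\Pi_Y(u)):u\in\mathbb R^m\}$ is a $C^1$ manifold near $(y,-w)$. The vector $(\zeta,-\eta)$ is normal to it and $(y'_\pm,-w'_\pm)$ is tangent to it. So $T_\pm=0$, a contradiction.

In cases (ii) and (iii), an index that is not biactive contributes zero to $T_\pm$. Only case (iii) with a biactive index $i$ remains. The two values of $T_\pm$ are then $\zeta_i\ell'$ and $-\mu\eta_i\ell'$. Their product is nonpositive because $\zeta_i\eta_i\ge0$, again a contradiction.

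Since $\mathcal S^*_\delta$ is nonempty, the assertion follows. □

## 4 Convergence Analysis

### 4.1 The Upper Bound

Call a feasible point $(\hat x,\hat y)$ of Eq. 2 an *$\varepsilon$-local solution* if it minimizes $\hat f^N$ among the feasible points with $\|x-\hat x\|\le\varepsilon$. Every optimal solution has this property.

**Theorem 4.1** *Let Assumption 2.1 hold, $0<\varepsilon\le1$ and $0\le\delta\le1$. Consider one of the following cases.*

(i) *$*={\rm loc}$, $K=\infty$ and $\delta>0$.*

(ii) *$*={\rm loc}$, and $Y$ is a polyhedron with $K$ nonempty faces.*

(iii) *$*=W$, $K=1$ and $Y=\mathbb R^m_+$.*

*Then, outside an event of probability at most*

$$4\exp\left(-\frac N{5\cdot10^5L^6\Lambda_K}\right),\tag{7}$$

*the SAA problem has an optimal solution, and all its $\varepsilon$-local solutions lie within distance $\varepsilon$ of $\mathcal S^*_\delta$. In particular, Eq. 7 is an upper bound for $R^*_N(\varepsilon,\delta)$.*

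*Proof* Put $\tau=\delta+\varepsilon/K\le2$ and $t=\tau/(500L^3)$.

Step 1. By Pinelis [13, Theorem 3.5], the average of $N$ independent mean zero Euclidean vectors of norm at most $\sigma$ has norm greater than $s$ with probability at most $2\exp(-Ns^2/(2\sigma^2))$. Thus, outside an event whose probability is bounded by Eq. 7, the sample averages of $U$ and $V$ satisfy $\|\hat U\|\le t$ and $\|\hat V\|\le\varepsilon t$. We assume these inequalities from now on.

Step 2. The sampled equilibrium is strongly monotone with modulus $1/2$. It has a unique solution $\hat y(x)$, continuous in $x$, so Eq. 2 has an optimal solution. Adding the variational inequalities for $y(x)$ and $\hat y(x)$ yields, for $x\in X$,

$$\|\hat y(x)-y(x)\|\le2\|\hat V\|\,\|(x,y(x),1)\|\le5L\varepsilon t=:h\le\varepsilon/50.$$

Both feasible sets therefore lie in $3L\mathcal B$. On that ball, $\|\nabla\bar f\|\le4L^2$ and $\|\nabla(\hat f^N-\bar f)\|\le4Lt$.

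Step 3. Suppose that an $\varepsilon$-local solution $\hat z=(\hat x,\hat y(\hat x))$ has $d(\hat z,\mathcal S^*_\delta)>\varepsilon$. Then $z^0=(\hat x,y(\hat x))$ is at distance at least $r=\varepsilon/2$ from both $\mathcal S^{\rm loc}_\delta$ and $\mathcal S^*_0$. Proposition 3.1 provides $w=(x',y(x'))\in\mathcal F$ with $\|w-z^0\|=\varepsilon/2$ and

$$\bar f(z^0)-\bar f(w)\ge\frac\varepsilon2\max\Big\{\delta,\frac\varepsilon{4K}\Big\}\ge\frac{\varepsilon\tau}{10}.$$

The point $\hat w=(x',\hat y(x'))$ is feasible for Eq. 2, and $\|\hat w-\hat z\|\le\varepsilon/2+2h\le\varepsilon$. Hence

$$0\le\hat f^N(\hat w)-\hat f^N(\hat z)\le-\frac{\varepsilon\tau}{10}+8L^2h+4Lt\varepsilon\le-\frac{\varepsilon\tau}{10}+44L^3\varepsilon t<0,$$

a contradiction. The bound on $R^*_N$ follows by taking a measurable selection of optimal solutions as the estimator. □

### 4.2 Nonpolyhedral Sets

For exact stationary points, Theorem 4.1 requires a polyhedron. Among semialgebraic sets this restriction cannot be removed. We need the following fact, proved in the Appendix.

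**Lemma 4.2** *Suppose that $Y$ is semialgebraic and not a polyhedron. Then there are a point $u$ and a unit vector $e$ such that $\Pi_Y$ is $C^2$ near $u$, and $\pi(t):=\Pi_Y(u+te)$ satisfies $\pi''(0)\ne0$.*

**Theorem 4.3** *Let $Y$ be semialgebraic and not a polyhedron. There are positive constants $L_Y,\varepsilon_Y,\kappa_Y$ such that the following hold for $L\ge L_Y$ and $0<\varepsilon\le\varepsilon_Y$.*

(i) *$R^M_N(\varepsilon,0)\ge1/4$ for every $N$.*

(ii) *If $Y$ is a cone, $0<\delta\le\varepsilon$ and $\Lambda_\infty\ge16\kappa_Y^2$, then $R^M_N(\varepsilon,\delta)\ge\frac14\exp(-8\kappa_Y^2N/\Lambda_\infty)$.*

*Proof* Take $u,e,\pi$ from Lemma 4.2. Choose $b\in(0,1]$ so that, for $|t|\le2b$, the projection is $C^2$ near $u+te$ and $\pi''(0)^T\pi''(t)\ge\frac12\|\pi''(0)\|^2$. Let $c=-\lambda\pi''(0)$, with $\lambda$ so large that

$$\psi_D(t):=c^T\pi(t)+\tfrac12D^2\|\pi(t)\|^2$$

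satisfies $\psi_D''\le-1$ on $[-2b,2b]$ for all $D\in(0,1]$. The first two derivatives of $\psi_D$ are bounded on this interval, uniformly in $D$.

Set $\varepsilon_Y=b/3$. We take $D=1$ in Part (i) and $D=3\varepsilon/b$ in Part (ii). On $X=[-bD,bD]$ let $\chi(x)=-D^2\psi_D(x/D)$, and extend $\chi$ to $\mathbb R$ by its second order Taylor polynomials at the endpoints. For $|\theta_f|\le1$ and $|\theta_F|\le bD^2$ define

$$\bar f=\chi(x)+\theta_fx+c^Ty+\tfrac12\|y\|^2,\qquad\bar F=y-D^2u-(Dx+\theta_F)e.$$

Since $\chi''\ge1$, Assumption 2.1 (a)–(c) holds with a constant $L_Y$ independent of $D$.

Put $t=x/D+\theta_F/D^2$, which lies in $[-2b,2b]$ for $x\in X$. Then

$$y(x)=\Pi_Y(D^2(u+te))=D^2\pi(t).$$

In Part (ii) this uses the positive homogeneity of the projection onto a cone. Condition (i) of Lemma 3.2 holds, $\|y'\|\le D\le1$, and

$$\phi'(x)=\theta_f+D\big[\psi_D'(x/D+\theta_F/D^2)-\psi_D'(x/D)\big].$$

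Let $2\delta<\gamma\le bD$. Each of the choices $(\theta_f,\theta_F)=\pm(\gamma,0)$ and $(\theta_f,\theta_F)=\pm(0,-\gamma D)$ gives $\pm\phi'\ge\gamma$ on $X$. By Lemma 3.2, the two signs place the only point of $\mathcal S^M_\delta$ over opposite endpoints of $X$. These are $2bD\ge6\varepsilon$ apart. We thus have separating shifts $(g,0)$ and $(0,h)$ with $\|g\|=\gamma$ and $\|h\|=\gamma D$.

In Part (i), $\gamma$ may be arbitrarily small. Lemma 2.3 (i) then applies for every $p\in(0,1/2]$, and we let $p\to0$. In Part (ii), take $\gamma=3\delta$ and apply Lemma 2.3 (ii) with $\kappa_Y=9/b$. □

Theorems 4.1 (ii) and 4.3 (i), together with Eq. 5, give the following characterization.

**Corollary 4.4** *Let $Y$ be a closed convex semialgebraic set containing $0$. Then $R^M_N(\varepsilon,0)\to0$ as $N\to\infty$, for all $L\ge1$ and $\varepsilon>0$, if and only if $Y$ is a polyhedron.*

In particular, uniform estimation is impossible for second order cones of dimension at least three and for semidefinite cones of order at least two.

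## 5 Complementarity Case

We now take $Y=\mathbb R^m_+$, which has $2^m$ nonempty faces. The following is our main result.

**Theorem 5.1** *There is an absolute constant $C_0$ with the following property. Let $m\ge1$, $L\ge150$, $0<\varepsilon\le1/16$ and $0\le\delta\le1/16$. Put $K=2^m$ if $*\in\{{\rm loc},M,C\}$, and $K=1$ if $*=W$. If $\Lambda_K\ge C_0$, then for every $N$,*

$$\frac14\exp\Big(-\frac{C_0N}{\Lambda_K}\Big)\le R^*_N(\varepsilon,\delta)\le4\exp\Big(-\frac N{C_0L^6\Lambda_K}\Big).$$

*The lower bound holds already for problems with $n=1$, a quadratic objective, a two-valued $\xi$ and exactly one point in $\mathcal S^*_\delta$.*

For fixed $L$ and $\alpha\le1/8$, the sample size needed to locate an exact C- or M-stationary point with confidence $1-\alpha$ is therefore of order

$$4^m\left(\frac{\sigma_f^2}{\varepsilon^2}+\frac{\sigma_F^2}{\varepsilon^4}\right)\log\frac1\alpha.$$

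For weakly stationary points the same formula holds without the factor $4^m$. The proof rests on the following construction.

**Proposition 5.2** *Let $m\ge2$, $0<D\le1/2$ and $X=[-D/4,D/4]$. There are a quadratic function $f_0$, an affine map $F_0$ and a vector $h_0$ with $\|h_0\|\le7$ that have the following property. For $|\theta_f|\le1$ and $|\theta_F|<D^2/4$, the data*

$$\bar f=f_0+\theta_fx,\qquad\bar F=F_0+\theta_Fh_0$$

*satisfy Assumption 2.1 (a)–(c) with $L=150$, as well as condition (iii) of Lemma 3.2. Moreover, on $X$,*

$$\|y'_\pm\|\le1,\qquad\big|\phi'_\pm-\theta_f+2\theta_F/D\big|\le4D\,2^{-m}.\tag{8}$$

*Proof* We proceed in four steps.

Step 1 (the data). Let $\rho=2/3$ and $H=(I+\rho J)^{-1}$, so that $\|H\|\le3$ and $\|H^{-1}\|\le5/3$. Put

$$b=D^2\sum_{k=1}^{m-1}3^{-k}e_{k+1},\qquad\Gamma_j=\sum_{k=1}^j\rho^{2k-2}\le\frac95,\qquad c_j=\Big(\frac34\Big)^{j-1}\big(2D^2\Gamma_j+\mathbb 1_{\{j\ge2\}}\big).$$

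With the affine map $Q(y)=H(2y-y_1e_1+b)$, define

$$\begin{aligned}f_0(x,y)&=x^2+2\|Q(y)\|^2-c^TQ(y),\\F_0(x,y)&=5H\big[(I-\rho J)y+b-(Dx+D^2/2)e_1\big],\qquad h_0=-5He_1.\end{aligned}$$

Step 2 (conditioning). We have $\|He_1\|^2=\Gamma_m$, so $\|h_0\|\le7$ and $\|A\|\le7D$. The matrix $M=5H(I-\rho J)$ has norm at most $25$. If $y=(I+\rho J)s$, then $My=5(I-\rho J)s$, and therefore

$$y^TMy=5\big(\|s\|^2-\rho^2\|Js\|^2\big)\ge\tfrac{25}9\|s\|^2\ge\|y\|^2.$$

The linear part of $Q$ is $H(2I-e_1e_1^T)$, whose singular values lie in $[3/5,6]$. Hence the eigenvalues of $\nabla^2f_0$ lie in $[36/25,144]$. Finally, $\|b\|\le D^2/\sqrt8$ and $\|c\|\le3$. These give $\|\bar F(0)\|\le5$ and $\|\nabla\bar f(0)\|\le26$.

Step 3 (the equilibrium). For $x$ in a neighbourhood of $X$, the number $t=x/D+\theta_F/D^2$ lies in $(-1/2,1/2)$. Define

$$u_1=t+\tfrac12,\qquad u_{k+1}=|u_k|-2^{-k}\quad(1\le k\le m).$$

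Then $u_1>0$ and $u_2=t$. By induction, $|u_k|\le2^{1-k}$, and all one-sided derivatives of $u_k$ with respect to $t$ are $\pm1$.

Let $v\in\mathbb R^m$ have components $v_k=D^2\rho^{k-1}u_k$. The recursion becomes

$$v-\rho J|v|=v_1e_1-b,\qquad v_1=Dx+\theta_F+D^2/2.\tag{9}$$

The left side of the first equation equals $(I-\rho J)v^+-(I+\rho J)v^-$. Hence $\bar F(x,v^+)=5v^-$, and by uniqueness

$$y(x)=v^+,\qquad w(x)=5v^-.$$

In particular $\|y'_\pm\|\le D\sqrt{\Gamma_m}\le1$. Since $y_1=v_1$, Eq. 9 also gives $(I+\rho J)|v|=2y-y_1e_1+b$, that is,

$$Q(y(x))=|v|.\tag{10}$$

An index $k$ is biactive exactly when $u_k=0$. In that case $|u_j|=2^{1-j}\ne0$ for all $j>k$. So at most one index is biactive. At such a point $u_1,\dots,u_{k-1}$ are nonzero, which makes $u_k$ locally affine and nonconstant. This verifies condition (iii) of Lemma 3.2.

Step 4 (the objective along the equilibrium). Write $\doteq$ for equality up to an additive constant independent of $x$. Squaring the recursion gives $u_j^2-u_{j+1}^2=2^{1-j}|u_j|-4^{-j}$. Thus

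$$(3/4)^{j-1}|v_j|=D^22^{1-j}|u_j|\doteq D^2(u_j^2-u_{j+1}^2).$$

Summation by parts now yields

$$\begin{aligned}c^T|v|&\doteq2D^4\sum_{j=1}^m\Gamma_j(u_j^2-u_{j+1}^2)+D^2\sum_{j=2}^m(u_j^2-u_{j+1}^2)\\&=2\|v\|^2-2D^4\Gamma_mu_{m+1}^2+D^2(t^2-u_{m+1}^2).\end{aligned}$$

Using Eq. 10 and $D^2t^2=(x+\theta_F/D)^2$, we obtain

$$\phi(x)\doteq(\theta_f-2\theta_F/D)\,x+D^2(1+2D^2\Gamma_m)\,u_{m+1}^2.$$

Here $1+2D^2\Gamma_m\le2$ and $|u_{m+1}|\le2^{-m}$, and the one-sided derivatives of $u_{m+1}$ with respect to $x$ are $\pm1/D$. This proves Eq. 8. □

*Proof of Theorem 5.1* The upper bounds follow from Theorem 4.1 and Eq. 5. For the lower bounds it suffices, by Eq. 5, to treat $*=W$ and $*=C$. Throughout, $X=[-2\varepsilon,2\varepsilon]$.

Step 1 (weak stationarity). Let $\gamma=3(\delta+\varepsilon)\le1$. First take

$$\bar f=\tfrac12\|z\|^2\pm\gamma x,\qquad\bar F_i=y_i+m^{-1/2}\quad(1\le i\le m).$$

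Then $y(x)=0$ and $\phi'=x\pm\gamma$. Next, keep $\bar F_2,\dots,\bar F_m$ and take

$$\bar f=\tfrac12\|z\|^2+2y_1-\gamma x,\qquad\bar F_1=y_1-\gamma(x\pm3\varepsilon).$$

For the upper sign, $y_1=\gamma(x+3\varepsilon)>0$ and $\phi'=x+\gamma+\gamma y_1$. For the lower sign, $y_1=0<\bar F_1$ and $\phi'=x-\gamma$.

In both pairs no index is biactive, and $\pm\phi'\ge\gamma-2\varepsilon>2\delta$. Lemma 3.2 (ii) gives separating shifts $(g,0)$ and $(0,h)$ with

$$\|g\|=3(\delta+\varepsilon),\qquad\|h\|=9\varepsilon(\delta+\varepsilon).$$

Lemma 2.3 (ii) applies with $K=1$ and $\kappa=9$.

Step 2 (C-stationarity). Let $\tau=\delta+2^{-m}\varepsilon$. If $\tau\ge\varepsilon/10$, then $\delta+\varepsilon\le11\tau$, and the shifts of Step 1 serve with $\kappa=99$.

Suppose that $\tau<\varepsilon/10$, so that $m\ge4$. Apply Proposition 5.2 with $D=8\varepsilon$ and

$$(\theta_f,\theta_F)=\pm(40\tau,0)\quad\text{or}\quad(\theta_f,\theta_F)=\pm(0,-160\varepsilon\tau).$$

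These values are admissible, since $40\tau\le1$ and $160\varepsilon\tau<16\varepsilon^2=D^2/4$. By Eq. 8, all one-sided derivatives of $\phi$ have the chosen sign, and their absolute values are at least

$$40\tau-32\varepsilon2^{-m}\ge8\tau>2\delta.$$

By Lemma 3.2 (iii), the two signs place the only point of $\mathcal S^C_\delta$ over opposite endpoints of $X$. The resulting separating shifts satisfy $\|g\|=40\tau$ and $\|h\|\le1120\varepsilon\tau$. Lemma 2.3 (ii) with $\kappa=1120$ completes the proof. □

For a numerical illustration, take $m=40$, $\sigma_f=1$, $\varepsilon=1/16$ and $\delta=0$. Lemma 2.3 (i) applies with $p=80\cdot2^{-44}$. With $10^{21}$ samples, every estimator still fails with probability greater than $1/5$ on one of the two problems.

One might attribute this to the coupling in the matrix $M$, or to near dependence of the active constraint gradients. The next theorem shows that exponential cost arises without either. It concerns $F=y-x$, for which the gradients of all $2m$ functions $y_i$ and $F_i$ form an invertible matrix whose extreme singular values do not depend on $m$.

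**Theorem 5.3** *For each $\beta\in(1,2)$ there are positive constants $L_\beta,\varepsilon_\beta,\kappa_\beta$ with the following property. Let $m\ge1$, $\sigma_F=0$, $L\ge L_\beta$, $0<\varepsilon\le\varepsilon_\beta$ and $\beta^m\sigma_f\ge4\kappa_\beta\varepsilon$. Then*

$$R^C_N(\varepsilon,0)\ge\frac14\exp\left(-\frac{8\kappa_\beta^2N\varepsilon^2}{\beta^{2m}\sigma_f^2}\right).$$

*This remains true if the class is restricted to $n=m$, $X=\mathcal B$, $F=y-x$ and quadratic objectives.*

The proof is given in the Appendix. We close by showing that the $\varepsilon$-local solutions in Theorem 4.1 cannot be replaced by arbitrary local minimizers. In particular, the convergence of arbitrary SAA stationary points established in [19] is not uniform over our class.

**Example 5.4** Let $n=m=1$, $L\ge4$ and $\sigma_F>0$. Take

$$X=[-1,1],\qquad f=\tfrac12(x^2+y^2)-4y,\qquad F=y-x-\xi.$$

Put $s=\min\{\sigma_F,1\}$ and $\theta=ps/2$, where $0<p<1$. Let $\xi=s-\theta$ with probability $p$, and $\xi=-\theta$ otherwise. Then $\mathbb E[\xi]=\theta$, and Assumption 2.1 holds.

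The true equilibrium is $y=(x+\theta)^+$. The slope of $\phi$ is $x$ to the left of $-\theta$ and $2x+\theta-4$ to the right, so it is negative on $X$. By Lemma 3.2 (iii), the only C-stationary point has $x=1$.

With probability $(1-p)^N$ the sampled equilibrium is $y=(x-\theta)^+$. The origin is then a strict local minimizer of the SAA problem, at distance at least $1$ from $\mathcal S^C_0$. For each fixed $N$, this probability tends to $1$ as $p\to0$.

*Remark 5.5* Theorem 4.1 concerns the sample size only, and makes no claim about the cost of computing an $\varepsilon$-local solution. We do not claim that its dependence on $L$ is sharp, or that the number of faces is the sharp parameter for every individual polyhedron.

## Appendix

### Proof of Lemma 4.2

The projection $\Pi_Y$ is continuous and semialgebraic. By $C^2$ cell decomposition [18, Section 4], there are finitely many connected open sets with dense union, on each of which $\Pi_Y$ is $C^2$. If its second derivative is nonzero at some point $u$ of these sets, polarization supplies the vector $e$.

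Otherwise $\Pi_Y$ is affine on each of the sets. By continuity, each component of $\Pi_Y$ then agrees at every point with one of finitely many affine functions. Consider the arrangement of all hyperplanes on which two distinct such functions coincide. By connectedness, $\Pi_Y$ is affine on each open cell of this arrangement, and hence on its closure.

Thus $Y=\Pi_Y(\mathbb R^m)$ is a finite union of polyhedra. Being closed and convex, it is a polyhedron [15, Theorems 19.3 and 19.6], contrary to the hypothesis. □

### Proof of Theorem 5.3

Put $\rho=\sqrt{2/\beta}\in(1,\sqrt2)$, $\varepsilon_\beta=(\rho-1)^2/16$, $D=3\varepsilon$ and $\theta=\pm2D\beta^{-m}$. Let $a_k=D\rho^{k-1}2^{-k}$, so that $\rho\|a\|\le D$. With $x_{m+1}:=0$, define

$$r_k=x_{k+1}-\rho(v_k-a_k)\quad(1\le k\le m),$$

$$G(x,v)=\sum_{k=1}^mr_k^2+\frac{\rho^2-1}2\big(\|x\|^2-\|v\|^2\big)+2\theta x_1,\qquad\bar f(x,y)=\frac{2\,G(x,2y-x)}{(\rho-1)^2}.$$

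On the feasible set, $y=x^+$ and $v=2y-x=|x|$.

Step 1 (conditioning). The quadratic part of $G$ splits into the blocks

$$\tfrac12(\rho^2+1)(x_{k+1}^2+v_k^2)-2\rho x_{k+1}v_k\quad(k<m),\qquad\tfrac12(\rho^2-1)x_1^2,\qquad\tfrac12(\rho^2+1)v_m^2.$$

The eigenvalues of these forms lie in $[(\rho-1)^2/2,(\rho+1)^2/2]$. The map $(x,y)\mapsto(x,2y-x)$ has squared singular values $3\pm\sqrt5$, both greater than $3/4$. Hence Assumption 2.1 (a)–(c) holds with a constant $L_\beta$ independent of $m$ and $\varepsilon$.

Step 2 (the stationarity system). Let $z\in\mathcal S^C_0$. Divide Eq. 4 by $2/(\rho-1)^2$, and write the rescaled normal vector to $\mathcal B$ as $2\mu x$. Here $\mu\ge0$, and $\mu=0$ if $\|x\|<1$. Put $\alpha=\nabla_xG+2\mu x$ and $\omega=\nabla_vG$. The rescaled multipliers are

$$\eta=\alpha-\omega,\qquad\zeta=-\alpha-\omega.$$

If $x_k>0$, then $\alpha_k+\omega_k=0$. If $x_k<0$, then $\alpha_k-\omega_k=0$. If $x_k=0$, then $\omega_k^2-\alpha_k^2=\zeta_k\eta_k\ge0$. In all cases there is $s_k\in[-1,1]$ with $s_kx_k=|x_k|$ and $\alpha_k+s_k\omega_k=0$.

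The contribution of $\|x\|^2-\|v\|^2$ to the last equation vanishes. Setting $r_0:=\theta$, we obtain

$$r_{k-1}-\rho s_kr_k+\mu x_k=0\quad(1\le k\le m).\tag{11}$$

Step 3 (the ball constraint is inactive). Let $w=J^Tx-\rho|x|$, so that $(r_1,\dots,r_m)=w+\rho a$. Multiplying Eq. 11 by $x_k$ and summing gives

$$\theta x_1+(w+\rho a)^Tw+\mu\|x\|^2=0.$$

If $\|x\|=1$, then $\|w\|\ge\rho-1$. The middle term is then at least $\|w\|(\|w\|-D)\ge(\rho-1)^2/2$, whereas $|\theta|\le2D\le\frac38(\rho-1)^2$. This is impossible, so $\|x\|<1$ and $\mu=0$. Consequently

$$r_{k-1}=\rho s_kr_k,\qquad|r_k|\ge\rho^{-k}|\theta|>0\qquad(1\le k\le m).\tag{12}$$

Step 4 (the sign of $x_1$). Let $j\in\{0,\dots,m\}$ be the smallest index such that $r_i<0$ for all $i$ with $j<i\le m$. By Eq. 12, $s_i>0$, and hence $x_i\ge0$, for $j+2\le i\le m$. For $j<i\le m$, the inequality $r_i<0$ therefore reads

$$\rho^{1-i}|x_i|>D2^{-i}+\rho^{-i}|x_{i+1}|.$$

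Summing over these $i$ gives

$$|x_{j+1}|\ge D\rho^j(2^{-j}-2^{-m}),\tag{13}$$

which also holds trivially when $j=m$.

Suppose that $j\ge1$. Then $r_j>0$. Moreover $x_{j+1}\le0$: this follows from $s_{j+1}<0$ if $j<m$, and from the definition if $j=m$. By Eqs. 12 and 13,

$$\rho^{-j}|\theta|\le r_j\le-|x_{j+1}|+D\rho^j2^{-j}\le D\rho^j2^{-m}.$$

Thus $|\theta|\le D(\rho^2/2)^m=D\beta^{-m}$, contrary to the choice of $\theta$.

Hence $j=0$, and Eq. 13 gives $|x_1|\ge D/2$. Since $\theta=\rho s_1r_1$ with $r_1<0$, the numbers $x_1$ and $\theta$ have opposite signs. The C-stationary sets for the two values of $\theta$ are therefore at least $D=3\varepsilon$ apart.

We have found a separating shift $(g,0)$ with $\|g\|=24(\rho-1)^{-2}\varepsilon\beta^{-m}$. Lemma 2.3 (ii), with $K=\beta^m$ and $\kappa_\beta=24(\rho-1)^{-2}$, completes the proof. □

## References

1. Areces, F., Duchi, J., Sommers, M.: Finding a stationary point of a stochastic convex problem. arXiv:2607.06883 (2026)
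2. Cui, S., Shanbhag, U.V., Yousefian, F.: Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. Math. Program. **198**, 1153–1225 (2023)
3. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
4. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168–195 (2012)
5. Gu, Z., Wu, Q., Yang, J.: An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905 (2026)
6. Gürbüzbalaban, M., Overton, M.L.: On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Anal. **75**, 1282–1289 (2012)
7. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23**(314), 1–44 (2022)
8. Liu, Y., Xu, H., Lin, G.H.: Stability analysis of one stage stochastic mathematical programs with complementarity constraints. J. Optim. Theory Appl. **152**, 537–555 (2012)
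9. Liu, Y., Xu, H., Ye, J.J.: Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints. Math. Oper. Res. **36**, 670–694 (2011)
10. Meng, F., Xu, H.: Exponential convergence of sample average approximation methods for a class of stochastic mathematical programs with complementarity constraints. J. Comput. Math. **24**, 733–748 (2006)
11. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
12. Pan, L., Yang, J.: Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843 (2026)
13. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
14. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. **8**, 287–299 (1998)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
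16. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
18. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
19. Xu, H., Ye, J.J.: Approximating stationary points of stochastic mathematical programs with equilibrium constraints via sample averaging. Set-Valued Var. Anal. **19**, 283–309 (2011)
20. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
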